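# About $T/d$ Hidden Units Remove the Suboptimal Local Minima of Full-Covariance Gaussian Networks on Patterns in General Position

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study radial basis function networks whose Gaussian units have trainable centers and trainable full covariance matrices. The network has $d$ inputs, $n$ hidden units and one output. It is trained on $T$ patterns in general position, with arbitrary targets and no separability assumption. For every $C^2$ convex cost, and for the quadratic cost with a sigmoidal output, we prove that all local minima are global if $nd\ge T$. If $n\ge T/d+3$, all sublevel sets above the infimum are also connected, which excludes bad valleys at infinity. These widths are nearly optimal: for $d\ge2$ and $2\le n\le T/(d+1)-(d+2)/2$, both conclusions fail on an open set of least-squares problems. For Gabor units we exclude suboptimal local minima when $nd>T$, which takes only $(2+3/d)T+O(d)$ weights.**

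***Keywords*— Connected sublevel sets, local minima, maximum principle, radial basis functions.**

## I. Introduction

A guarantee that a cost function has no suboptimal local minima is most useful when it covers both general data and small networks. The classical guarantees cover one or the other. Bianchini, Frasconi and Gori [2] divide them into *many input* conditions, under which the classes are likely to be separated by a simple surface, and *many hidden* conditions, which ask for one hidden unit per pattern. This paper shows that, for Gaussian units with full covariances, the two resources multiply. It suffices that the number of inputs times the number of hidden units reach the number of patterns.

The first kind of condition goes back to Gori and Tesi [10], who treated linearly separable patterns. It was extended in [2] to radial basis function (RBF) networks and patterns separated by hyperspheres. That paper also considers units with a trainable matrix, for which quadrics replace hyperspheres. The argument rests on the signs of the backpropagated errors. Its authors suggest that finer information could improve the result, and they warn that saturated units may trap learning even without local minima.

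The second kind of condition is due to Poston *et al.* [16] and Yu [21]; see also [22]. With $T$ hidden units there are no spurious valleys [19]. With $T+1$ units of leaky ReLU type, sublevel sets are connected [14,15]. However, Ding, Li and Sun [6] showed that sigmoidal networks can have suboptimal local minima at every width. ReLU networks can have minima that no descent path leaves, even with $T-2d+2$ units [17].

The natural width to hope for is $T/d$, at which threshold networks realize every dichotomy of patterns in general position [1]. The published results known to us at this scale are partial. Soudry and Carmon [18] use the condition $nd\ge T$, but they treat differentiable local minima of leaky ReLU networks whose activations are multiplied by random noise. Karhadkar *et al.* [11] treat most activation regions of a ReLU network, rather than all of them. Networks with quadratic activations can have benign cost surfaces [7], but they compute only quadratic functions.

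We consider the matrix units of [2], with positive definite matrices, and assume only that the patterns are in general position. The cost is not modified by noise or regularization. We prove that $nd\ge T$ excludes every suboptimal local minimum, strict or not, and that three more units give connected sublevel sets. We also show that the width cannot be lowered below $T/(d+1)-O(d)$.

In place of the sign rule we use the heat equation: a second derivative with respect to a center is a first derivative with respect to a covariance. This identity is classical, and was applied to the splitting of a mixture component in [9]. Here it is applied to all units at once, along directions that leave the outputs unchanged to first order. The cost then satisfies a degenerate elliptic equation and obeys a maximum principle of Hopf–Bony type [4]. For connectedness we use a deterministic form of the basic step of Eldan's stochastic localization [8].

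## II. A Vectorial Formulation for Gaussian Units with Full Covariances

As in [2], a learning problem consists of a network, a learning environment and a cost index.

*1) Network $\mathcal N$.*

The activation of the output neuron on input $x\in\mathbb R^d$ is

$$f(x)=b+\sum_{j=1}^n v_je^{q_j(x)},\qquad q_j(x)=-(x-c_j)^\top Q_j(x-c_j)-b_j, \tag{1}$$

where each $Q_j$ is symmetric and positive definite. All parameters are trained.

Let $\mathcal Q$ be the space of real polynomials of degree at most two. Its dimension is $D=(d+1)(d+2)/2$. Let $\mathcal Q_-\subset\mathcal Q$ be the open convex set of polynomials with negative definite quadratic part. The map $(c_j,Q_j,b_j)\mapsto q_j$ is a diffeomorphism onto $\mathcal Q_-$. We may therefore take as weights

$$\theta=(b,v_1,q_1,\dots,v_n,q_n)\in\Omega=\mathbb R\times(\mathbb R\times\mathcal Q_-)^n .$$

*2) Learning Environment $\mathcal L_e$.*

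It consists of patterns $x_1,\dots,x_T\in\mathbb R^d$ with targets $y_1,\dots,y_T$. The patterns are in *general position* if any $d+1$ or fewer of them are affinely independent. This holds with probability one when they have a joint density.

*3) Cost Index.*

Let $F(\theta)=(f(x_1),\dots,f(x_T))$. The cost is $E=L\circ F$, where $L:\mathbb R^T\to\mathbb R$ depends on the targets. We call $L$ *admissible* if it is $C^2$, its stationary points are global minima, and the sets $\{L<c\}$ are connected.

Every convex $C^2$ function is admissible. So is the cost of [2],

$$L(z)=\frac12\sum_{t=1}^T\Big(y_t-\frac1{1+e^{-z_t}}\Big)^2,$$

since it is a convex function composed with a diffeomorphism onto the open unit cube. Local minima need not be strict. A local minimum is *suboptimal* if its cost exceeds $\inf E$.

We also use the following symbols.

1. $g_j=(e^{q_j(x_t)})_{t}\in\mathbb R^T$ is the *trace* of unit $j$, and $v_jg_j$ is its *weighted trace*.
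2. $r(\theta)$ is the rank of the matrix $[\mathbf 1\ g_1\cdots g_n]$, so that $1\le r(\theta)\le n+1$.
3. $\delta=\nabla L(F(\theta))$ is the *delta trace* of the output.
4. $\hat x=(1,x)$, and $w\cdot x=\sum_iw_ix_i$, also for complex $w$.

**Derivative Computation.** Keep the $v_j$ fixed and move $(b,q_1,\dots,q_n)$ in a direction $\kappa=(\beta,p_1,\dots,p_n)\in\mathbb R\times\mathcal Q^n$. Then

$$\partial_\kappa F_t=\beta+\sum_jv_jp_j(x_t)e^{q_j(x_t)},\qquad \partial_\kappa^2F_t=\sum_jv_jp_j(x_t)^2e^{q_j(x_t)}. \tag{2}$$

In particular, every stationary point of $E$ satisfies

$$v_j\sum_t\delta_te^{q_j(x_t)}\hat x_t=0,\qquad j=1,\dots,n. \tag{3}$$

If all the $p_j$ are affine, their squares belong to $\mathcal Q$. In that case (2) gives the heat identity

$$\partial_\kappa^2F=\partial_{\kappa^2}F,\qquad \kappa^2=(0,p_1^2,\dots,p_n^2). \tag{4}$$

## III. Optimal Learning for Patterns in General Position

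The argument of Poston *et al.* and Yu shows that a stationary point with $r(\theta)=T$ is optimal. Our first theorem shows that, at a local minimum, each hidden unit contributes $d$ more to this count.

**Theorem 1** Let the patterns be in general position and let $L$ be admissible. If $\theta^*$ is a local minimum of $E$ and

$$r(\theta^*)+nd>T, \tag{5}$$

then $\delta=0$, and $\theta^*$ is a global minimum. In particular:

1. if $nd\ge T$, there are no suboptimal local minima;
2. if $n(d+1)\ge T$, there are none of full rank $r=n+1$.

*Proof:* given in the Appendix. □

A cost without local minima can still have a bad valley whose bottom lies at infinity [14]. The next theorem excludes this.

**Theorem 2** Let the patterns be in general position and let $n\ge T/d+3$.

1. For every nonempty connected open set $U\subset\mathbb R^T$, the set $F^{-1}(U)$ is nonempty and path connected.
2. If $L$ is admissible, then $\inf E=\inf L$. For every $c>\inf L$, the set $\{E<c\}$ is path connected and the set $\{E\le c\}$ is connected.

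*Proof:* given in the Appendix. □

Neither width can be reduced by much.

**Theorem 3** Let $d\ge2$, let $L(z)=\frac12\|z-y\|^2$, and let

$$2\le n\le\frac T{d+1}-\frac{d+2}2. \tag{6}$$

There is a nonempty open set of learning environments for which $E$ has a suboptimal local minimum of full rank. For these environments, $\{E<c\}$ and $\{E\le c\}$ are disconnected for some $c>\inf E$. The ratio between the cost of the local minimum and $\inf E$ can be made to exceed any given number.

*Proof:* given in the Appendix. □

A Gaussian unit with a full matrix has about $d^2/2$ weights. The method of Theorem 1 also applies to a locally tuned unit with only $2d+3$ weights.

**Theorem 4** Replace (1) by the network of Gabor units

$$f(x)=b+\sum_{j=1}^ne^{-\|x-c_j\|^2/\sigma_j^2}\big(a_j\cos(k_j\cdot x)+a_j'\sin(k_j\cdot x)\big), \tag{7}$$

with all parameters trained. If the patterns are in general position, $L$ is admissible and $nd>T$, then every local minimum has $\delta=0$ and is global.

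*Proof:* given in the Appendix. □

The following remarks describe the scope of these results.

*1) The critical width:* Consider the least width from which on the least-squares cost has no suboptimal local minima, for all environments in general position. By Theorems 1 and 3, it is asymptotic to $T/d$ when $d\to\infty$ and $T/d^2\to\infty$. The same holds for connectedness. For minima of full rank, the critical width is $T/(d+1)+O(d)$ in every dimension $d\ge2$. For the other two questions we have not closed the gap between $d$ and $d+1$. Theorem 3 does not assert that a solution of zero cost exists.

*2) Beyond the sign rule:* Theorem 1 cannot be proved by inspecting the gradient and Hessian at one point. Let $T>\binom{d+4}4+1$, and give all units the same exponent $q$. Choose least-squares targets so that $\delta\ne0$ is orthogonal to $\mathbf 1$ and to the traces of $pe^q$, for all polynomials $p$ of degree at most four. The gradient then vanishes and the Hessian is positive semidefinite, at every width. When $nd\ge T$, Theorem 1 shows that even these points are not local minima.

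*3) Several classes:* In the architecture of [2], each output has its own hidden sub-layer. The cost is then a sum of terms with disjoint weights, and our results apply to each term.

*4) General position:* This hypothesis cannot be dropped. Place the two-dimensional example of Theorem 3 in a plane of $\mathbb R^d$. Restriction to the plane maps the Gaussians of $\mathbb R^d$ continuously onto those of $\mathbb R^2$. Hence suboptimal local minima occur for $2\le n\le T/3-2$, however large $d$ is.

*5) Number of weights:* Theorem 1 saves a factor $d$ in units over the many hidden condition, but the network still has about $Td/2$ weights. Theorem 3 shows that this order is necessary for (1) when $T\gg d^2$. By contrast, network (7) with $n=\lfloor T/d\rfloor+1$ has at most $(2+3/d)T+2d+4$ weights. We make no claim about its sublevel sets.

*6) Limited receptive fields:* To reject unfamiliar inputs, [2] proposes bounding the widths of the units. Theorems 1 and 2 remain true under the constraint $Q_j\succ\sigma^{-2}I$. Indeed, each constrained unit is an unconstrained unit multiplied by $e^{-\|x\|^2/\sigma^2}$, and this fixed factor affects no step of the proofs.

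*7) Plateaus and hybrid learning:* Cover a path in output space by a chain of small balls and apply Theorem 2 to each ball. It follows that the network can track any path starting at its current output, with any prescribed accuracy. Thus no initialization, whether random or self-organized, is separated from near-optimal weights by a barrier. This is a statement about the cost surface. It does not imply that gradient descent finds such a path.

## IV. Conclusions

For Gaussian units with full covariances and patterns in general position, the many input and many hidden conditions are the two ends of the single condition $nd\ge T$. Under it there are no suboptimal local minima, whatever the targets. With three more units, the sublevel sets above the infimum are connected. For least squares and $d\ge2$, both widths are optimal up to a factor $1+1/d$ and an additive term $O(d)$. It remains open whether a local learning algorithm can exploit this structure in polynomial time, and whether a similar bound holds when several outputs share their hidden units.

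## Appendix

Theorem 1 follows from two opposing facts. If $\delta\neq0$, stationarity prevents the centers from moving while the matrices stay fixed (Lemma 1). The maximum principle forces such a motion near any local minimum (Lemma 2). For Theorem 2 we narrow the units until one of them can be freed (Lemmas 3 and 4). Using a free unit to build paths is standard [14,19]. For Theorem 3 we glue $n$ small configurations along a common core (Lemmas 5 and 6), by a scaling in the spirit of Viro's patchworking [20].

We use two standard facts.

- **(R)** A nonempty real analytic subset of an open subset of $\mathbb R^N$ has a point near which it is an analytic submanifold [3].
- **(C)** A complex analytic subset of $\mathbb C^d$ is a locally finite union of closed irreducible components. A holomorphic function whose modulus attains its maximum on a component is constant there. A compact component is a point [5].

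**Lemma 1** Let the patterns be in general position and let $a\in\mathbb C^T$ be nonzero. Then the set

$$V=\Big\{w\in\mathbb C^d:\ \sum_ta_te^{w\cdot x_t}\hat x_t=0\Big\}$$

is discrete.

*Proof:* We first show that $\operatorname{Re}w$ is bounded on $V$. Otherwise there are $w_k\in V$ such that $\|\operatorname{Re}w_k\|\to\infty$ and $\operatorname{Re}w_k/\|\operatorname{Re}w_k\|$ tends to a unit vector $u$. Normalize the vectors $(a_te^{w_k\cdot x_t})_t$ to unit length and let $\alpha$ be a limit point. Then $\alpha\neq0$ and $\sum_t\alpha_t\hat x_t=0$.

Moreover, $\alpha_t\ne0$ only if $t$ maximizes $u\cdot x_t$ over the support of $a$. The corresponding patterns lie in one hyperplane. By general position they number at most $d$ and are affinely independent, a contradiction.

Now let $\varphi(w)=\exp(\sum_iw_i^2)$. Its modulus is $\exp(\|\operatorname{Re}w\|^2-\|\operatorname{Im}w\|^2)$, which is positive and tends to zero at infinity in $V$. It therefore attains a maximum on each component. By (C), $\varphi$ is constant on that component. The component is then bounded, so it is a point. □

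**Lemma 2** Let $F$ be a real analytic map from an open subset of a Euclidean space $W$ to $\mathbb R^T$. Let $A\subset W$ be a subspace and let $M\ge0$. Suppose that at every point there are unit vectors $\kappa_1,\kappa_2\in A$ and a vector $\eta\in W$, with $\|\eta\|\le M$, such that at that point

$$\partial_{\kappa_1}F=\partial_{\kappa_2}F=0,\qquad \mathcal DF=0,\qquad\text{where }\ \mathcal D=\partial_{\kappa_1}^2+\partial_{\kappa_2}^2-\partial_\eta. \tag{8}$$

Let $\theta^*$ be a local minimum of $E=L\circ F$, where $L$ is $C^2$. Then every neighborhood of $\theta^*$ contains a nonconstant continuous curve that lies in a translate of $A$ and on which $F=F(\theta^*)$.

*Proof:* Let $O$ be an arbitrarily small open neighborhood of $\theta^*$ on which $E\ge E(\theta^*)$. Put

$$G=E-E(\theta^*)+\|F-F(\theta^*)\|^2,\qquad Z=\{\theta\in O:F(\theta)=F(\theta^*)\}.$$

On $O$, the function $G$ is nonnegative and vanishes exactly on $Z$. It is a $C^2$ function of $F$. By the chain rule and (8), $\mathcal DG=0$ at each point, for the operator attached to that point.

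By (R), some nonempty open piece of $Z$ is a manifold. Choose $\theta_0$ in this piece where the projection $Z\to W/A$ has maximal, hence locally constant, rank. If the tangent space $T_{\theta_0}Z$ meets $A$ nontrivially, the fiber of the projection through $\theta_0$ has positive dimension and contains the required curve.

Suppose instead that $T_{\theta_0}Z\cap A=\{0\}$. Near $\theta_0$ write $Z=\{\psi=0\}$, with $\psi$ a submersion. Then $d\psi(\theta_0)$ is injective on $A$. Define

$$h(\theta)=K\|\psi(\theta)\|^2-\|\theta-\theta_0\|^2 .$$

We have $\nabla h(\theta_0)=0$. For large $K$, we also have $\partial_\kappa^2h(\theta_0)\ge1$ for all unit vectors $\kappa\in A$. Hence, on a small closed ball $\mathcal B\subset O$ centered at $\theta_0$, we have $\mathcal Dh>0$ for all unit $\kappa_1,\kappa_2\in A$ and all $\|\eta\|\le M$.

On $\partial\mathcal B\cap Z$ we have $h<0$. Thus $G$ has a positive lower bound on the compact set $\partial\mathcal B\cap\{h\ge0\}$. For small $\epsilon>0$, the function $G-\epsilon h$ is therefore positive on $\partial\mathcal B$. It vanishes at $\theta_0$, so it has an interior minimum.

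At this minimum its gradient is zero and its Hessian is positive semidefinite. For the operator attached to that point,

$$0\le\mathcal D(G-\epsilon h)=-\epsilon\,\mathcal Dh<0,$$

a contradiction. □

*Remark:* The vectors in (8) need not depend continuously on the point. This matters because the rank of $dF$ may drop at the minimum.

**Theorem 1: Proof.**

Suppose that $\delta\ne0$. Every point close enough to $\theta^*$ with the same value of $F$ is itself a local minimum. It is therefore stationary, with the same $\delta$.

First suppose that $v_j=0$ for some $j$. We argue as in [12]. Changing $q_j$ does not change $F$, so stationarity in $v_j$ gives

$$\sum_t\delta_te^{q_j(x_t)}e^{w\cdot x_t}=0$$

for all small $w\in\mathbb R^d$. The gradient in $w$ vanishes as well, which contradicts Lemma 1.

Hence all the $v_j$ are nonzero. Keep them fixed and let $W=\mathbb R\times\mathcal Q^n$. Choose a set $J$ of $r(\theta^*)-1$ units such that $\mathbf 1$ and the $g_j$, $j\in J$, are linearly independent. They remain independent near $\theta^*$. Let

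$$A=\{(\beta,\ell_1,\dots,\ell_n):\ \text{each }\ell_j\text{ is affine, and }\ell_j(0)=0\text{ for }j\notin J\}.$$

By (5), $\dim A=nd+r(\theta^*)>T$. So at every point some unit vector $\kappa\in A$ satisfies $\partial_\kappa F=0$. By (4), condition (8) holds with $\kappa_1=\kappa_2=\kappa$ and $\eta=2\kappa^2$. These vectors $\eta$ are uniformly bounded.

Lemma 2 gives a nonconstant curve near $\theta^*$ on which $F=F(\theta^*)$. Write it as

$$b+\beta(\tau),\qquad q_j(x)+\alpha_j(\tau)+w_j(\tau)\cdot x,$$

where all increments vanish at $\tau=0$, and $\alpha_j\equiv0$ for $j\notin J$. Its points are stationary, so (3) gives

$$\sum_t\delta_te^{q_j(x_t)}e^{w_j(\tau)\cdot x_t}\hat x_t=0 .$$

By Lemma 1 and continuity, $w_j\equiv0$ for every $j$. The constancy of $F$ now reads

$$\beta(\tau)\mathbf 1+\sum_{j\in J}v_j\big(e^{\alpha_j(\tau)}-1\big)g_j=0 .$$

Independence forces $\beta\equiv0$ and $\alpha_j\equiv0$. The curve is constant, a contradiction.

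Thus $\delta=0$, and $F(\theta^*)$ minimizes $L$. The two special cases follow from $r\ge1$ and $r=n+1$. □

For Theorem 2, let $\mathcal G\subset\mathbb R^T$ be the closure of the set of weighted traces of a single unit. Let $\mathcal S$ be the set of vectors with at most $d$ nonzero entries, all of the same sign. Both sets are closed cones, and each of their elements is nonnegative or nonpositive. Both are preserved by entrywise multiplication by $(e^{p(x_t)})_t$, for any concave $p\in\mathcal Q$. The patterns are in general position in Lemmas 3 and 4.

**Lemma 3** We have $\mathcal S\subset\mathcal G$. Moreover, consider a tuple of vectors in $\mathcal S$ with $N_+$ positive and $N_-$ negative entries in total. It can be deformed continuously within $\mathcal S$, with constant sum, until the number of nonzero vectors is at most

$$\lceil N_+/d\rceil+\lceil N_-/d\rceil\le(N_++N_--2)/d+2. \tag{9}$$

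*Proof:* Let $u\in\mathcal S$ be nonnegative, with nonempty support $I$. Let $\Delta(x)$ be the squared distance from $x$ to the affine hull of $\{x_t:t\in I\}$. This is a convex quadratic, and general position makes it positive at all other patterns. Choose an affine $\ell$ with $\ell(x_t)=\log u_t+\|x_t\|^2$ for $t\in I$. The traces of $\exp(\ell-\|x\|^2-\lambda\Delta)$ tend to $u$ as $\lambda\to\infty$. Nonpositive vectors are obtained by changing the output weight.

An entry of a vector in $\mathcal S$ can be transferred continuously to another vector, provided the receiver is zero, or has the same sign and fewer than $d$ nonzero entries. A transfer preserves the sum and increases neither $N_+$ nor $N_-$.

Call a vector partial if it has between $1$ and $d-1$ nonzero entries. Given two partial vectors of the same sign, transfer entries from the first to the second until the first is zero or the second has $d$ nonzero entries. Repeating this leaves at most one partial vector of each sign, which gives (9). □

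We call this deformation *packing*.

**Lemma 4** Let $m\ge T/d+2$ and let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m$, where each factor is $\mathcal G$ or $\mathcal S$. Write $\Sigma u=u_1+\dots+u_m$. Let $U\subset\mathbb R^T$ be open and connected, and let $C$ be a connected component of $\{u\in\mathcal H:\Sigma u\in U\}$. Then $\Sigma(C)$ is dense in $U$.

*Proof:* Fix $u^0\in C$, and let $\epsilon>0$ be so small that the closed ball of radius $\epsilon$ about $\Sigma u^0$ lies in $U$. We claim that $C$ contains a tuple with a zero component whose sum lies in this ball.

Choose signs $s_j=\pm1$ with $s_ju_j^0\ge0$. Define

$$\mu(u)=\sum_js_j\mathbf 1^\top u_j,\qquad P(u)=\|\Sigma u-\Sigma u^0\|^2+(\mu(u)-\mu(u^0))^2,$$

$$C_0=\{u\in C:\ P(u)\le\epsilon^2,\ s_ju_j\ge0\text{ for all }j\}.$$

The set $C_0$ is closed. It is also bounded, because $\mu$ equals the $\ell^1$ norm on it. For $\gamma>0$, let $u$ minimize $P(u)-\gamma\|u\|^2$ on $C_0$. Comparison with $u^0$ gives $P(u)\le\gamma\|u\|^2$. Thus $P(u)<\epsilon^2$ if $\gamma$ is small.

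Let $V_j=\{(\ell(x_t)u_{j,t})_t:\ell\text{ affine}\}$. By general position,

$$\dim V_j=\min\{|\operatorname{supp}u_j|,\ d+1\}.$$

Suppose that $\sum_j\dim V_j>T+1$. Then some nonzero $\xi\in V_1\times\dots\times V_m$ satisfies $\Sigma\xi=0$ and $\mu(\xi)=0$. Write $\xi_{j,t}=\ell_j(x_t)u_{j,t}$ and consider the localization step

$$u_{j,t}(\tau)=u_{j,t}\exp\Big(\tau\ell_j(x_t)-\frac{\tau^2}2\ell_j(x_t)^2\Big)=u_{j,t}+\tau\xi_{j,t}+O(\tau^3). \tag{10}$$

The exponent is concave in $x$, so the curve stays in $\mathcal H$. For small $|\tau|$ it stays in $C_0$. Along it, $P$ changes by $O(\tau^3)$. The minimized function therefore has second derivative $-2\gamma\|\xi\|^2<0$ at $\tau=0$, which is impossible. Hence

$$\sum_j\min\{|\operatorname{supp}u_j|,\ d+1\}\le T+1. \tag{11}$$

Let $k$ of the $u_j$ have more than $d$ nonzero entries. The others belong to $\mathcal S$ and, by (11), have at most $T+1-k(d+1)$ nonzero entries in total. Pack them. By (9), the number of nonzero components becomes at most

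$$k+\frac{T-1-k(d+1)}d+2<\frac Td+2\le m .$$

Packing stays in $C$, so the claim follows.

Now let $Y$ be the closure of $\Sigma(C)$ in $U$. Let $z\in Y$, and let $[z,z']\subset U$ be a segment parallel to a coordinate axis. By the claim, $C$ contains tuples with a zero component and with sums arbitrarily close to $z$. Let that component grow linearly to $z'-z\in\mathcal S$. If the initial sum is close enough to $z$, this path stays in $C$. Hence $z'\in Y$.

Any two points of $U$ are joined by finitely many such segments, so $Y=U$. □

**Theorem 2: Proof.**

We first prove that

$$\mathcal Z=\{(b,u)\in\mathbb R\times\mathcal G^n:\ b\mathbf 1+\Sigma u\in U\}$$

is nonempty and connected. Let $\mathcal Z_0=\mathcal Z\cap(\{0\}\times\mathcal S^n)$.

*Every component of $\mathcal Z$ meets $\mathcal Z_0$.* We bring the summands $b\mathbf 1,u_1,\dots,u_n$ to zero one at a time. Once treated, the bias stays zero and a unit stays in $\mathcal S$.

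Let $z$ be the current total, and take an open ball of radius $2\epsilon$ about $z$ inside $U$. Shrink the current summand to zero along its ray, in finitely many steps of length less than $\epsilon$. After each step, apply Lemma 4 to the other units and to a translate of the ball. This is allowed because $n-1\ge T/d+2$. It returns the total to within $\epsilon$ of $z$, through a connected set on which the total stays in the ball. After all summands have been treated, we are in $\mathcal Z_0$.

*The set $\mathcal Z_0$ is nonempty and path connected.* Given $z\in U$, divide its positive entries into groups of $d$, with at most one smaller group. Do the same with its negative entries. By (9) there are $k<n$ groups. Assign them to units $1,\dots,k$, and call the result the standard tuple for $z$.

Take any tuple in $\mathcal S^n$ with sum $z$. If two units have a nonzero entry in the same position, merge the entries when their signs agree. Otherwise shrink both by equal amounts until one vanishes. Supports only decrease, so finitely many steps make them disjoint.

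Suppose that units $1,\dots,j-1$ already agree with the standard tuple, where $j\le k$. After packing, at most $k-j+1$ of the units $j,\dots,n$ are nonzero, so one of them is zero. Use it to empty unit $j$, and then transfer the entries of group $j$ to unit $j$. By induction we reach the standard tuple.

Thus the tuples with a given sum form a path connected set. The standard tuple has a zero unit, which can move the sum along any segment in $U$ parallel to an axis. Hence $\mathcal Z_0$ is path connected, and $\mathcal Z$ is connected.

*Return to finite weights.* Two units $(v,q)$ and $(v',q')$ can be joined so that every entry of the weighted trace stays between its end values. If $vv'>0$, interpolate $\log|v|$ and $q$ linearly. Otherwise shrink $v$ to zero, move $q$ to $q'$, and let the output weight grow to $v'$.

Cover $\mathcal Z$ by open coordinate boxes in $\mathbb R\times(\mathbb R^T)^n$ that meet $\mathcal Z$ and on which $b\mathbf 1+\Sigma u\in U$. For each box, consider the weights whose bias and weighted traces lie in it. They form a nonempty set by the definition of $\mathcal G$, and a path connected set by the previous paragraph. If two boxes meet at a point of $\mathcal Z$, their sets of weights intersect. Since $\mathcal Z$ is connected, any two boxes are linked by a finite chain of such intersections. This proves part 1.

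For part 2, take $U=\{L<c\}$. Then $\{E<c\}$ is nonempty and path connected for every $c>\inf L$. By Theorem 1, no point with $E=c$ is a local minimum. So $\{E\le c\}$ is the closure of $\{E<c\}$, and is connected. □

For Theorem 3, call a minimum *nondegenerate* if its Hessian is positive definite. Such a minimum persists under $C^2$-small perturbations. Call $p$ a *fold* of a smooth map $\Psi$ if there is a vector $\rho$ such that

$$\rho^\top d\Psi(p)=0,\qquad \rho^\top\partial_\kappa^2\Psi(p)>0\quad\text{for all nonzero }\kappa\in\ker d\Psi(p).$$

**Lemma 5** A point is a fold of $\Psi$ if and only if it is a nondegenerate minimum of $\frac12\|\Psi-y\|^2$ for some $y$. Folds persist under $C^2$-small perturbations of $\Psi$, and under invertible linear changes of its values.

*Proof:* At a fold, put $y=\Psi(p)-\epsilon\rho$. The gradient vanishes, and the Hessian form is

$$\|\partial_\kappa\Psi\|^2+\epsilon\,\rho^\top\partial^2_\kappa\Psi .$$

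Consider the compact set of unit vectors $\kappa$ with $\rho^\top\partial^2_\kappa\Psi\le0$. On it the first term has a positive lower bound. So the form is positive definite for small $\epsilon>0$. For the converse, take $\rho=\Psi(p)-y$.

Persistence under perturbation follows from this equivalence. If $\Psi$ is replaced by $N\Psi$, replace $\rho$ by $(N^\top)^{-1}\rho$. □

**Lemma 6** Let $d\ge2$. There are disjoint sets $B,S_1,\dots,S_n\subset\mathbb R^d$, with $|B|=D-2$ and $|S_j|=d+1$, a real function $\rho$ on their union, and polynomials $\omega_1,\dots,\omega_n\in\mathcal Q$ such that, for every $j$:

- (a) $\omega_j=0$ on $B$, and $\omega_j>\omega_k$ on $S_j$ for $k\ne j$;
- (b) $\sum_{x\in B\cup S_j}\rho(x)p(x)=0$ for all $p\in\mathcal Q$;
- (c) $\sum_{x\in B}\rho(x)p(x)^2>0$ for every nonzero $p\in\mathcal Q$ that vanishes on $S_j$.

*Proof:* *The core $B$.* The origin and the vertices of a regular simplex centered there impose $d+2$ independent conditions on $\mathcal Q$. Since $d+2\le D-2$, we can add points to obtain a set $B$ of $D-2$ points imposing independent conditions.

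The origin is interior to the convex hull of $B'=B\setminus\{0\}$. So there are positive weights $\rho$ on $B'$ with $\sum_{B'}\rho(x)x=0$. After a linear change of coordinates, $\sum_{B'}\rho(x)xx^\top=I$. Put $\rho(0)=-1-\sum_{B'}\rho(x)$. Then

$$\sum_{x\in B}\rho(x)\hat x\hat x^\top=\Lambda,\qquad\Lambda=\operatorname{diag}(-1,1,\dots,1). \tag{12}$$

*The polynomials $\omega_j$.* The polynomials of $\mathcal Q$ that vanish on $B$ form a two-dimensional space $\mathcal P$. Let $\pi=(\pi_1,\pi_2)$ be a basis, viewed as a map $\mathbb R^d\to\mathbb R^2$.

On the unit sphere, the nonzero values of $\pi$ have infinitely many directions. Otherwise the zero sets of finitely many nonzero members of $\mathcal P$ would cover the sphere. By analyticity, one member would vanish on the whole sphere. It would be a multiple of $\|x\|^2-1$, which does not vanish at $0\in B$.

Choose unit vectors $a_1,\dots,a_n$ for which the directions $\nu_j=\pi(a_j)/\|\pi(a_j)\|$ are distinct, and put $\omega_j=\nu_j\cdot\pi$. On a small neighborhood $O_j$ of $a_j$ we have $\pi\ne0$, and $\omega_j>\omega_k$ for $k\ne j$. These neighborhoods are disjoint and miss $B$. Property (a) holds whenever $S_j\subset O_j$.

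*The sets $S_j$.* Let $R$ be a Lorentz matrix, so that $R\Lambda R^\top=\Lambda=R^\top\Lambda R$. Suppose its columns are $\gamma_i\hat s_i$, with $\gamma_i\neq0$, for $i=0,\dots,d$. Put $S_j=\{s_0,\dots,s_d\}$, with $\rho(s_0)=\gamma_0^2$ and $\rho(s_i)=-\gamma_i^2$ for $i\ge1$. Then

$$\sum_{x\in S_j}\rho(x)\hat x\hat x^\top=-\Lambda .$$

Together with (12), this gives (b).

We can arrange that $S_j\subset O_j$. Take an orthonormal basis $e_1,\dots,e_d$ for which all the numbers $\alpha_i=e_i\cdot a_j$ are nonzero. The vectors

$$(\cosh\tau,\ a_j\sinh\tau),\qquad \alpha_i(\sinh\tau,\ a_j\cosh\tau)+(0,\ e_i-\alpha_ia_j)\quad(1\le i\le d)$$

are the columns of a Lorentz matrix. All its points $s_i$ tend to $a_j$ as $\tau\to\infty$. So the Lorentz matrices with $S_j\subset O_j$ form a nonempty open subset $\mathcal R$ of the Lorentz group. This group acts transitively on the open unit ball, so the points $s_0$ arising from $\mathcal R$ fill an open set.

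We can also arrange that no nonzero member of $\mathcal P$ vanishes on $S_j$. Suppose this fails for every $R\in\mathcal R$. Since $\pi(s_0)\ne0$, the member of $\mathcal P$ vanishing at $s_0$ is unique up to scale. Small rotations of the last $d$ columns fix $s_0$ and move $s_1$ over an open piece of the hyperplane $H(s_0)=\{x:x\cdot s_0=1\}$. That member therefore vanishes on $H(s_0)$.

Its zero set is then a union of at most two hyperplanes, one of which contains $s_0$. Since $d\ge2$, the zero set contains infinitely many points $s_0'$ arising from $\mathcal R$. By the same reasoning it contains all the distinct hyperplanes $H(s_0')$, a contradiction.

*Property (c).* If $p$ vanishes on $S_j$, then (b) gives $\sum_B\rho(x)p(x)=0$. Since $\sum_B\rho(x)=-1$, expanding the square yields

$$\sum_{x\in B}\rho(x)p(x)^2=p(0)^2+\sum_{x\in B'}\rho(x)\big(p(x)-p(0)\big)^2 .$$

The right side is nonnegative, and it vanishes only if $p\in\mathcal P$. By the choice of $S_j$, this forces $p=0$. □

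**Theorem 3: Proof.**

Use the points of Lemma 6 as patterns. For the moment set $b=0$ and $v_j=1$, and write

$$q_j=\lambda\omega_j-\Gamma\|x\|^2+p_j,\qquad p_j\in\mathcal Q.$$

Divide the output at $x\in S_j$ by $e^{\lambda\omega_j(x)-\Gamma\|x\|^2}$, and the output at $x\in B$ by $e^{-\Gamma\|x\|^2}$. The resulting map $\Psi_\lambda(p_1,\dots,p_n)$ does not depend on $\Gamma$. By (a), as $\lambda\to\infty$ it converges locally in $C^2$ to the map

$$\Psi(p)_x=e^{p_j(x)}\quad(x\in S_j),\qquad \Psi(p)_x=\sum_je^{p_j(x)}\quad(x\in B).$$

By (b), $\rho^\top d\Psi(0)=0$. If $\kappa=(p_1,\dots,p_n)$ is a nonzero element of $\ker d\Psi(0)$, then each $p_j$ vanishes on $S_j$. By (c),

$$\rho^\top\partial_\kappa^2\Psi(0)=\sum_j\sum_{x\in B}\rho(x)p_j(x)^2>0 .$$

Thus $0$ is a fold of $\Psi$. By Lemma 5, $\Psi_\lambda$ has a fold for some large $\lambda$. Choose $\Gamma$ so large that all the corresponding $q_j$ lie in $\mathcal Q_-$. Undoing the division gives a fold $q^*$ of the actual output map $F_0(q)$, with some vector $\rho^*$.

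We have used $n(d+1)+D-2$ patterns. By (6), a number $k\ge2$ remain. We place them far away and restore the bias. As these patterns tend to infinity, the output map converges in $C^2$, near $(0,q^*)$, to

$$(b,q)\mapsto(b\mathbf 1+F_0(q),\ b\mathbf 1_k).$$

This map has a fold at $(0,q^*)$. Indeed, its kernel vectors have zero bias component, and we may extend $\rho^*$ by $k$ equal entries so that its total sum is zero. Lemma 5 gives targets $y^0$, equal on the remote patterns, for which the limiting cost has a nondegenerate minimum.

Add $K$ to one remote target and $-K$ to another. The limiting cost increases by the constant $K^2$. Once the remote patterns are far enough away and distinct, the true cost has a nondegenerate minimum in $(b,q)$ of value greater than $K^2/2$. It is a local minimum in all the weights, because a positive $v_j$ can be absorbed into $q_j$. It has full rank, because a dependence among $\mathbf 1,g_1,\dots,g_n$ would give a curve of constant cost through it in the variables $(b,q)$.

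On the other hand, two very narrow units can supply the values $K$ and $-K$, with the bias and all other output weights zero. Hence $\inf E\le\frac12\|y^0\|^2$, independently of $K$. For large $K$ the local minimum is suboptimal, by as large a factor as desired. These properties persist under small changes of the patterns and targets.

Finally, take a small closed ball $\mathcal B$ about the minimum in the variables $(b,q)$. Choose $c$ above the value of the minimum and below the cost on $\partial\mathcal B$. Consider the weights with all $v_j>0$ and

$$(b,\ q_1+\log v_1,\dots,q_n+\log v_n)\in\mathcal B .$$

They form a closed subset of $\Omega$ on whose boundary $E>c$. This subset contains the local minimum and no point of smaller cost. Therefore $\{E<c\}$ and $\{E\le c\}$ are disconnected. □

**Theorem 4: Proof.**

Here holomorphy replaces the heat identity. It was used for networks with quadratic activations in [13]. The change of weights

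$$w_j=2c_j/\sigma_j^2+ik_j,\qquad v_j=(a_j-ia_j')e^{-\|c_j\|^2/\sigma_j^2}$$

is a diffeomorphism. It turns (7) into $F=b\mathbf 1+\operatorname{Re}\Phi$, where

$$\Phi_t=\sum_jv_je^{w_j\cdot x_t-\|x_t\|^2/\sigma_j^2}.$$

Suppose that a local minimum has $\delta\ne0$. If some $v_j=0$, stationarity in $v_j$ at all nearby values of $w_j$ contradicts Lemma 1, as in the proof of Theorem 1.

Otherwise fix $b$, the $v_j$ and the $\sigma_j$, and let $A=W=\mathbb C^{nd}$ be the space of the $w_j$. The map $\Phi$ is holomorphic and $nd>T$. So at each point its differential annihilates a unit vector $\kappa$, and hence also $i\kappa$. Since $\partial^2_\kappa\Phi+\partial^2_{i\kappa}\Phi=0$, condition (8) holds with $\eta=0$.

Lemma 2 gives a curve of local minima with the same $\delta$, along which some $w_j$ is nonconstant. Stationarity in $v_j$ and $w_j$ gives

$$\sum_t\delta_te^{-\|x_t\|^2/\sigma_j^2}e^{w_j\cdot x_t}\hat x_t=0$$

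along this curve, which contradicts Lemma 1. □
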